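\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\core}{\mathscr{C}}
\newcommand{\der}{\mathscr{D}}
\newcommand{\ord}{\mathscr{O}}
\newcommand{\sub}[2]{{#1}{\upharpoonright}_{#2}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}

\title{A Short Soundness Proof for Certified Dominance and\\
Symmetry Breaking in Pseudo-Boolean Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dominance and symmetry breaking in pseudo-Boolean optimisation can be
certified in the proof system of Bogaerts, Gocht, McCreesh, and
Nordstr\"om. Its soundness is not evident, since a proof may add
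non-implied constraints, delete input constraints, and change the
preorder used to compare solutions. We give a short proof of their
soundness theorem, for all rules of the system and arbitrary encoded
preorders: deriving contradiction certifies a lower bound on the
objective, and certifies the exact optimum if no unchecked deletion is
used. We absorb the preorder into the objective as a fractional part.
The invariant then becomes one equation between two minimum costs,
whose integer part is conserved by every rule except unchecked
deletion. The same argument also recovers the original validity
invariant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Constraints that are harmless one at a time can be fatal together.
Suppose that we minimise $x+y$ over Boolean variables subject to
$x+y=1$. By symmetry we may assume $x\le y$, and equally well
$y\le x$, but no solution survives both assumptions. The usual remedy
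is to fix an order on assignments in advance and to discard a solution
only in favour of a smaller one \citep{CGLR96}.

\citet{BGMN23} turned this idea into a proof system, implemented in the
checker \textit{VeriPB}, which certifies general symmetry and dominance
breaking. A proof in their system maintains a set of \emph{core}
constraints, a set of \emph{derived} constraints, a preorder, and the
best objective value found so far, and all four can change. Their main
theoretical result is that the system is sound. They prove it through
an invariant with four conditions, called \emph{validity}. The central
condition says that below every improving solution of the core there is
one that also satisfies the derived constraints. Maintaining validity
takes a repair argument for the redundance rule, two more for deletion,
and a minimal-counterexample argument for the dominance rule, in which
the invariant and the witness of the rule are applied alternately.

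Later treatments keep this invariant. It is adapted to mixed-integer
programming by \citet{DEGH23}, and to orders with auxiliary variables
by \citet{ABB25}. \citet[Section~7]{KT24} formalise it in bounded
arithmetic, for decision problems and orders given by linear functions.
They also give a brief argument by a lexicographically least solution
(their Proposition~3 and Lemma~13), which is the closest precursor of
our proof. That argument concerns an auxiliary system with no
objective, no deletion, and no general preorders. There are also
formally verified checkers for \textit{VeriPB} \citep{GMMNOT24} and for
a related constraint programming system \citep{DFMP26}. Our comparison
is with the written proofs above; we have not examined the proof
scripts of these checkers.

\subsection{Our Contribution}

We prove the full soundness theorem by tracking a number. The objective
is integer-valued, so there is room to store the position of an
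assignment in the preorder after the binary point. In the example
above, with the lexicographic order, the solutions $(0,1)$ and $(1,0)$
get the \emph{costs} $1.01$ and $1.10$ in binary. Our invariant says
that \emph{the derived constraints do not change the minimum cost of
the core}, where minima are capped at the best objective value found so
far. The integer part of this minimum is the true optimum at the start
of a proof and the claimed optimum at the end. Only unchecked deletion
can change it, and only downwards.

A witness substitution is now applied in just one place, to a single
cheapest solution. Checked deletion and transfer reduce to one chain of
inequalities, and the lower and upper bounds come out of the same
induction. The only outside fact we use is that cutting planes
derivations are sound.

The ingredients are old. Representing a preorder by a strictly monotone
real function is standard in utility theory \citep{Richter66,Peleg70}.
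\citet{CS12} justify dominance breaking by refining the objective with
a tie-breaker, and \citet{BGMN23} themselves point out that
lexicographic order can serve as an objective for decision problems. In
MaxSAT, redundancy is defined as preservation of minimum cost
\citep{IBJ22,BBBL25}. What we add is the observation that one such cost
can replace the validity invariant throughout the proof system.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:sound}
states the rules and gives the entire soundness proof.
Section~\ref{sec:further}, which is not needed for that proof, recovers
the validity invariant and other properties of the system.
Section~\ref{sec:conclusion} discusses the limits of the method.

\section{Preliminaries}
\label{sec:prelim}

A \emph{literal} is a Boolean variable $x$ or its negation $1-x$. A
\emph{pseudo-Boolean constraint} $C$ is an inequality
$\sum_i a_i\ell_i\ge A$ over literals, with $a_i$ and $A$ integers. Its
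negation $\neg C$ is $\sum_i a_i\ell_i\le A-1$, and $\bot$ denotes
$0\ge1$. A \emph{formula} is a finite set of constraints. We fix a
finite set $X$ containing all variables of the problem and of the
derivation under consideration. An \emph{assignment} is always a total
map $X\to\{0,1\}$, and a \emph{solution} of a formula is an assignment
that satisfies all its constraints.

The problem is to minimise an integer linear function $f$ over the
solutions of a formula $F$; for decision problems $f=0$. For a formula
$G$, let $\opt(G)$ be the least value of $f$ on a solution of $G$, or
$\infty$ if there is none. We put $\lfloor\infty\rfloor=\infty$ and
read $f\le\infty-1$ as true.

A \emph{substitution} $\omega$ maps variables to literals or to $0$ or
$1$, and $\sub{G}{\omega}$ is the result of applying it to $G$. An
assignment $\alpha$ satisfies $\sub{G}{\omega}$ exactly when
$\alpha\circ\omega$ satisfies $G$, and it gives $\sub{f}{\omega}$ the
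value $f(\alpha\circ\omega)$. We write $G\vdash H$ if every constraint
of $H$ follows from $G$ in cutting planes \citep{CCT87}, where reverse
unit propagation and proof by contradiction are allowed. For soundness
we need only that every solution of $G$ then satisfies $H$.

A \emph{preorder encoding} consists of a formula $\ord(\vec a,\vec b)$
over two equally long lists of placeholder variables, a list $\vec z$
of literals of that length, and derivations
\[
  \emptyset\vdash\ord(\vec a,\vec a),
  \qquad
  \ord(\vec a,\vec b)\cup\ord(\vec b,\vec d)\vdash\ord(\vec a,\vec d).
\]
We write $\alpha\preceq\beta$ if
$\ord(\sub{\vec z}{\alpha},\sub{\vec z}{\beta})$ is true. The
derivations make $\preceq$ reflexive and transitive, but it need not be
total or antisymmetric. Note that $\alpha$ satisfies
$\ord(\sub{\vec z}{\omega},\vec z)$ exactly when
$\alpha\circ\omega\preceq\alpha$, and satisfies
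$\ord(\vec z,\sub{\vec z}{\omega})$ exactly when
$\alpha\preceq\alpha\circ\omega$.

\section{Soundness of the Proof System for Dominance Breaking}
\label{sec:sound}

A \emph{configuration} $(\core,\der,\ord,\vec z,v)$ consists of a core
formula $\core$, a derived formula $\der$, a preorder encoding
$(\ord,\vec z)$, and a bound $v\in\mathbb{Z}\cup\{\infty\}$. A
\emph{derivation} for $(F,f)$ starts with $\core=F$, $\der=\emptyset$,
$v=\infty$, and the empty encoding, which relates all assignments. It
proceeds by the rules of \citet{BGMN23}, all of which are restated in
Definitions~\ref{def:add}, \ref{def:move}, and~\ref{def:rest}.
Components that a rule does not mention stay unchanged. The result to be
proved is the following.

\begin{theorem}[{\citealp[Theorems~2 and~3 and Section~3.9]{BGMN23}}]
\label{thm:main}
If a derivation for $(F,f)$ reaches a configuration
$(\core,\der,\ord,\vec z,v)$ with $\bot\in\core\cup\der$, then
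\begin{enumerate}
\item $v\le\opt(F)$; in particular, $F$ is unsatisfiable if $v=\infty$;
\item if no unchecked deletion was used, then $v=\opt(F)$; that is,
$v=\infty$ exactly when $F$ is unsatisfiable, and otherwise $v$ is the
value of an optimal solution of $F$.
\end{enumerate}
\end{theorem}

Given a configuration, define the \emph{rank} and the \emph{cost} of an
assignment $\alpha$ by
\[
  r(\alpha)=2^{-|X|}\cdot
  \bigl|\{\gamma\in\{0,1\}^X:\alpha\not\preceq\gamma\}\bigr|,
  \qquad
  c(\alpha)=f(\alpha)+r(\alpha).
\]
By reflexivity, $0\le r(\alpha)<1$. If $\alpha\preceq\beta$, then by
transitivity every $\gamma$ counted for $\alpha$ is also counted for
$\beta$. If in addition $\beta\not\preceq\alpha$, then $\gamma=\alpha$
is counted for $\beta$ only. Thus
\begin{equation}
\label{eq:rank}
  \alpha\preceq\beta \text{ implies } r(\alpha)\le r(\beta),
  \text{ with strict inequality if } \beta\not\preceq\alpha .
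\end{equation}
The \emph{value} of a formula $G$ is its minimum cost, capped at $v$:
\[
  \val(G)=\min\bigl(\{v\}\cup
  \{c(\alpha):\alpha\text{ is a solution of }G\}\bigr).
\]
The function $\val$ depends on the preorder and the bound, but not on
$\core$ or $\der$. It is \emph{monotone}: $G\subseteq H$ implies
$\val(G)\le\val(H)$.

\begin{definition}
\label{def:balanced}
A configuration is \emph{balanced} if
\[
  \val(\core)=\val(\core\cup\der).
\]
Its \emph{estimate} is $\lfloor\val(\core)\rfloor$, which equals
$\min\{v,\opt(\core)\}$ since $\lfloor c(\alpha)\rfloor=f(\alpha)$.
\end{definition}

Any configuration with $\der=\emptyset$ is balanced. In particular, the
initial configuration is balanced, and its estimate is $\opt(F)$. At
the other end of a derivation we have the following.

\begin{lemma}
\label{lem:end}
A balanced configuration with $\bot\in\core\cup\der$ has estimate $v$.
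\end{lemma}

\begin{proof}
As $\core\cup\der$ has no solution,
$\val(\core)=\val(\core\cup\der)=v$.
\end{proof}

It remains to see what the rules do to balance and to the estimate.

\subsection{Implicational Derivation, Redundance, and Dominance Rules}

\begin{definition}[Rules for adding a constraint]
\label{def:add}
For a constraint $C$ and a \emph{witness} substitution $\omega$, put
\[
  P=\core\cup\der\cup\{f\le v-1,\ \neg C\},
  \qquad
  W=\{\sub{f}{\omega}\le f\}\cup\ord(\sub{\vec z}{\omega},\vec z).
\]
The constraint $C$ may be added to $\der$
\begin{itemize}
\item by \emph{implicational derivation} if
$\core\cup\der\cup\{f\le v-1\}\vdash C$;
\item by \emph{redundance} if
$P\vdash\sub{(\core\cup\der\cup\{C\})}{\omega}\cup W$;
\item by \emph{dominance} if $P\vdash\sub{\core}{\omega}\cup W$ and
$P\cup\ord(\vec z,\sub{\vec z}{\omega})\vdash\bot$.
\end{itemize}
\end{definition}

\begin{proposition}
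\label{prop:add}
If one of these rules adds $C$ to a balanced configuration, then
\[
  \val(\core\cup\der\cup\{C\})=\val(\core).
\]
Hence the new configuration is balanced and has the same estimate.
\end{proposition}

\begin{proof}
Otherwise, balance and monotonicity give
\begin{equation}
\label{eq:gap}
  \val(\core)=\val(\core\cup\der)<\val(\core\cup\der\cup\{C\})\le v .
\end{equation}
So $\core\cup\der$ has a solution $\alpha$ of cost $\val(\core)$, and
by \eqref{eq:gap} it violates $C$. Since $f(\alpha)\le c(\alpha)<v$,
the assignment $\alpha$ satisfies $P$. For implicational derivation
this is already a contradiction.

For the other two rules, $\alpha$ satisfies $W$. Thus
$\beta=\alpha\circ\omega$ has $f(\beta)\le f(\alpha)$ and
$\beta\preceq\alpha$, and \eqref{eq:rank} gives
$c(\beta)\le c(\alpha)=\val(\core)$. For redundance, $\beta$ satisfies
$\core\cup\der\cup\{C\}$, contradicting \eqref{eq:gap}. For dominance,
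$\beta$ satisfies $\core$, and the second derivation shows that
$\alpha\not\preceq\beta$. Then $c(\beta)<\val(\core)$ by
\eqref{eq:rank}, which is impossible for a solution of $\core$.
\end{proof}

\subsection{Checked Deletion and Transfer Rules}

\begin{definition}[Checked deletion and transfer]
\label{def:move}
The pair $(\core,\der)$ may be replaced by $(\core',\der')$
\begin{itemize}
\item by \emph{checked deletion} if $\der'\subseteq\der$, and either
$\core'=\core$, or $\core'=\core\setminus\{C\}$ for a constraint
$C\in\core$ that redundance can add to
$(\core',\emptyset,\ord,\vec z,v)$;
\item by \emph{transfer} if $\der'=\der$ and
$\core\subseteq\core'\subseteq\core\cup\der$.
\end{itemize}
\end{definition}

\begin{proposition}
\label{prop:move}
These rules take a balanced configuration to a balanced configuration
with the same estimate.
\end{proposition}

\begin{proof}
It suffices to verify the chain
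\[
  \val(\core)\le\val(\core')\le\val(\core'\cup\der')
  \le\val(\core\cup\der)=\val(\core).
\]
Each inequality is an instance of monotonicity, except for the first
when a core constraint $C$ is deleted. In that case,
Proposition~\ref{prop:add} applied to the balanced configuration
$(\core',\emptyset,\ord,\vec z,v)$ gives
$\val(\core)=\val(\core'\cup\{C\})=\val(\core')$.
\end{proof}

\subsection{Bound Update, Order Change, and Unchecked Deletion Rules}

\begin{definition}[Remaining rules]
\label{def:rest}
A configuration may also be modified as follows.
\begin{itemize}
\item \emph{Objective bound update:} given a solution $\alpha$ of
$\core$ with $f(\alpha)<v$, replace $v$ by $v'=f(\alpha)$.
\item \emph{Order change:} if $\der=\emptyset$, replace $(\ord,\vec z)$
by any preorder encoding.
\item \emph{Unchecked deletion:} replace $\core$ by any subset of it,
and $\der$ by $\emptyset$.
\end{itemize}
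\end{definition}

\begin{proposition}
\label{prop:rest}
These rules preserve balance. The first two preserve the estimate, and
unchecked deletion does not increase it.
\end{proposition}

\begin{proof}
A bound update turns every $\val(G)$ into $\min\{v',\val(G)\}$, so it
preserves balance. Since $\opt(\core)\le v'<v$, the estimate is
$\opt(\core)$ both before and after. The other two rules end with
$\der=\emptyset$, and hence with a balanced configuration. The estimate
$\min\{v,\opt(\core)\}$ does not involve the preorder, and it cannot
grow when $\core$ shrinks.
\end{proof}

\subsection{Concluding the Soundness Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initial configuration is balanced with estimate $\opt(F)$. By
Propositions~\ref{prop:add}, \ref{prop:move}, and~\ref{prop:rest}, all
later configurations are balanced, and the estimate stays constant
except that unchecked deletion may lower it. By Lemma~\ref{lem:end},
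the final estimate is $v$.
\end{proof}

\section{Further Properties of the Proof System}
\label{sec:further}

We now show that nothing was lost by replacing the invariant, and then
turn to the supplementary claims in Section~3.9 of \citet{BGMN23}.

\subsection{Recovering Validity}

Write $\alpha\preceq_f\beta$ if $\alpha\preceq\beta$ and
$f(\alpha)\le f(\beta)$. \citet[Definition~1]{BGMN23} call a
configuration \emph{weakly $(F,f)$-valid} if it meets the first two of
the conditions below, and \emph{$(F,f)$-valid} if it meets all four.
\begin{enumerate}
\item[(V1)] For all integers $t<v$, if $\opt(F)\le t$ then
$\opt(\core)\le t$.
\item[(V2)] For each solution $\rho$ of $\core$ with $f(\rho)<v$, there
is a solution $\rho'\preceq_f\rho$ of $\core\cup\der$.
\item[(V3)] $\opt(F)\le v$.
\item[(V4)] For all integers $t<v$, if $\opt(\core)\le t$ then
$\opt(F)\le t$.
\end{enumerate}
Their statements about these notions apply to arbitrary configurations,
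whether or not these occur in a derivation. Our argument yields them in
this form too.

\begin{proposition}
\label{prop:valid}
Every rule preserves weak validity, and every rule except unchecked
deletion preserves validity. If $\bot\in\core\cup\der$, then weak
validity implies $v\le\opt(F)$ and validity implies $v=\opt(F)$.
\end{proposition}

\begin{proof}
Condition (V1) says that the estimate is at most $\opt(F)$. Conditions
(V3) and (V4) together say that it is at least $\opt(F)$. Condition
(V2) implies balance, because $\rho'\preceq_f\rho$ implies
$c(\rho')\le c(\rho)$. By Section~\ref{sec:sound}, it therefore only
remains to show that the rules preserve (V2).

Define $\val_\rho$ like $\val$, but admitting only solutions
$\alpha\preceq_f\rho$. Then (V2) is equivalent to
\begin{equation}
\label{eq:local}
  \val_\rho(\core)=\val_\rho(\core\cup\der)
  \quad\text{for every assignment }\rho .
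\end{equation}
Indeed, assume (V2). If $\val_\rho(\core)=v$, the equation is trivial.
Otherwise, apply (V2) to a solution attaining $\val_\rho(\core)$ to get
an admitted solution of $\core\cup\der$ of no greater cost. Conversely,
for $\rho$ as in (V2), equation \eqref{eq:local} gives
$\val_\rho(\core\cup\der)\le c(\rho)<v$, so $\rho'$ exists.

The proofs that the rules preserve balance apply unchanged to
$\val_\rho$. The only assignment they construct is $\beta$ in
Proposition~\ref{prop:add}, and since $\beta\preceq_f\alpha$, it is
admitted whenever $\alpha$ is. Hence the rules preserve
\eqref{eq:local}.
\end{proof}

\subsection{Consulting the Preorder Only for Ties}

\citet{BGMN23} also propose variants of redundance and dominance in
which the derivations that involve $\ord$ may use the extra premise
$\sub{f}{\omega}=f$. Theorem~\ref{thm:main} holds for these variants,
with the same cost function. In the proof of
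Proposition~\ref{prop:add}, if $f(\beta)=f(\alpha)$, then $\alpha$
satisfies the extra premise and we argue as before. Otherwise
$f(\beta)\le f(\alpha)-1$, so $c(\beta)<f(\alpha)\le c(\alpha)$, which
suffices for both rules.

\subsection{Completeness and Solution Reconstruction}

The argument of \citet{BGMN23} for completeness needs no invariant. Log
an optimal solution by a bound update, if there is one. Then
$F\cup\{f\le v-1\}$ is unsatisfiable. Cutting planes derives $\bot$
from every unsatisfiable pseudo-Boolean formula
\citep{Chvatal73,CCT87}, so $\bot$ can be added by implicational
derivation.

In the second case of Theorem~\ref{thm:main}, if $v<\infty$, an optimal
solution can be extracted by the usual backward pass
\citep[cf.][]{JHB12}. Start just before the last bound update with the
logged assignment $\alpha$. Moving backwards, maintain that $\alpha$
satisfies the current core and that $f(\alpha)\le v$; all bounds met on
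the way exceed the final bound $v$. Only undoing a checked deletion can
enlarge the core. If $\alpha$ violates the restored constraint, then it
satisfies the premises of the redundance step that justified the
deletion, and replacing $\alpha$ by $\alpha\circ\omega$ maintains both
properties. After at most one substitution per step, we have a solution
of $F$ with $f(\alpha)\le v=\opt(F)$.

\section{Conclusion}
\label{sec:conclusion}

Once the preorder is stored in the fractional part of the objective,
soundness of the proof system of \citet{BGMN23} follows from
monotonicity of the minimum and one look at a cheapest solution. The
rank occurs only in the analysis, so no solver or checker has to
compute it.

The argument uses that there are finitely many assignments and that the
objective is integer-valued. It therefore does not cover the unbounded
and continuous variables of \citet{DEGH23}, and it would be interesting
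to know whether their system admits a similar numerical invariant.
Since the rank counts exponentially many assignments, our proof also
makes no claim to improve the bounded arithmetic analysis of
\citet{KT24}.

\end{document}
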